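# Learning Marginally Stable Networks from Logarithmically Many Samples: Delay Lines Are the Only Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the Markov parameters of a partially observed linear system from one trajectory that is far shorter than the system dimension. Fattahi showed that logarithmically many samples suffice for stable systems, with a bound that diverges as the stability margin closes. This excludes consensus networks, which have no margin. We identify the quantity that replaces stability. To every state matrix $A$ with absolute row sums at most one, we attach the length $L$ of the longest delay line that $A$ can imitate. With $m$ outputs and $p$ inputs, one tuning-free estimator learns any fixed number of Markov parameters from $\tilde{\mathcal O}(L^3)\log(mp)$ samples. Conversely, for *every* such $A$ and $p\ge\mathrm{poly}(L)$, any estimator needs $\tilde\Omega(L)\log p$ samples, even if it knows $A$ and the data are noiseless. A family of such networks is therefore learnable from logarithmically many samples if and only if its delay lines have bounded length. In particular, networks with self-loops need logarithmically many samples, and undirected networks poly-logarithmically many, whatever their spectral gap.

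## 1 Introduction

Many large systems evolve by local averaging. Distributed agreement protocols, opinion dynamics, and monotone discretizations of diffusion and transport all have state matrices whose absolute row sums are at most one. Such systems can have far more inputs than an experiment has time steps, so one would like to learn them from a trajectory of logarithmic length.

Fattahi [1] showed that this is possible under strict stability. The impulse response then decays geometrically, its rows lie in an $\ell_1$-ball, and the Lasso applies. An averaging network, however, has an eigenvalue at one, and its impulse response need not decay.

It turns out that decay is not what matters. Let $S$ be the cyclic shift on $n$ nodes. Both $S$ and $(I+S)/2$ have spectral radius one. When $m=p=n$, we show that the first requires polynomially many samples, while the second requires only $\mathcal O(\log n)$. The difference is that $S$ keeps signals of different ages apart, and $(I+S)/2$ lets them overlap.

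**Contributions:** We measure this effect by the *delay length* $L(A)$, which is computable by linear programming. We prove that, for each $A$, it determines the coefficient of $\log p$ in the sample complexity up to a polynomial. The upper bound rests on a structural fact: a network without long delay lines can resonate only near roots of unity of small order. One fixed filter removes all such resonances at once. For networks with self-loops, we also determine the minimax sample complexity up to a constant.

**Paper organization:** Section 2 reviews earlier work and Section 3 states the problem. Section 4 gives the results, Section 5 applies them, and Section 6 lists open questions. All proofs are in the appendix.

**Notation:** For a matrix $X$, the symbols $X_{i:}$ and $X_{:j}$ denote a row and a column. We write $\|X\|_\infty$ and $\|X\|_{2,\infty}$ for the largest $\ell_1$- and $\ell_2$-norms of a row, $\|X\|_{\max}$ for the largest absolute entry, and $\|X\|_2$, $\|X\|_F$ for the spectral and Frobenius norms. The relations $\lesssim$ and $\asymp$ hide universal constants. The symbols $\tilde{\mathcal O}$ and $\tilde\Omega$ also hide logarithms of their argument. Mutual information is $\mathbb I$ and differential entropy is $h$.

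## 2 Related Works

**High-dimensional identification:** Least squares needs at least as many samples as there are inputs [2]. The closest work to ours is [1], which removes this requirement for stable systems. Its $N^{-1/4}$ rate is the minimax rate of regression over an $\ell_1$-ball [3]. Vu, Lokhov and Vuffray [4] learn symmetric systems without inputs entrywise from logarithmically many samples. Both sample bounds contain a factor $(1-\rho)^{-4}$, where $\rho$ is the decay rate.

**Marginally stable systems:** Simchowitz, Boczar and Recht [5] show that least squares can be inconsistent without stability, and repair it with a learned prefilter. Bakshi, Liu, Moitra and Yau [6] filter the outputs without disturbing the first lags and then correlate them with the inputs. We follow their template. The sample sizes in [5, 6] are at least polynomial in the dimensions. Marsden and Hazan [7, 8] use a fixed Chebyshev filter for prediction under restrictions on the spectrum. Our filter is also fixed, but it is a cascade of seasonal differences and allows eigenvalues all around the unit circle.

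**Lower bounds and tools:** Chains of states appear as hard examples in [9], through weak excitation, and in [10], against filter-based predictors. Our lower bound applies to every nonexpansive state matrix and every estimator. It adapts the superposition argument of Do Ba, Indyk, Price and Woodruff [11] and Kaufman's energy method for projections [12]. The alternative between disjointness and near-periodicity is in the spirit of the zero–two law [13]. Estimates such as (9) below for averaged contractions are classical [14].

## 3 Problem Statement

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t,\qquad x_0=0,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $y_t\in\mathbb R^m$. The inputs are $u_t\sim\mathcal N(0,\sigma_u^2I)$. The coordinates of $w_t$ and $v_t$ are centered and sub-Gaussian with parameters $\sigma_w,\sigma_v\ge0$. All input and noise coordinates, at all times, are independent. Put $\sigma=\sigma_u+\sigma_w+\sigma_v$.

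From $\{(u_t,y_t)\}_{t=0}^{N+T-2}$ we wish to estimate the Markov parameters
$$G_0=D,\qquad G_k=CA^{k-1}B\quad(1\le k<T).$$
We call $(B,C,D)$ *admissible* if $\|B\|_\infty,\|C\|_\infty,\|D\|_\infty\le1$.

Suppose that $\|A^k\|_\infty\le C_{\rm sys}\rho^k$ with $\rho<1$. (The norm is written $\|\cdot\|_1$ in [1], where it serves to bound the $\ell_1$-norms of rows.) For constant $C_{\rm sys}$ and noise levels, and $T$ large enough, the bound of [1] on the row-wise error of $[G_0\ \cdots\ G_{T-1}]$ is of order
$$\frac1{1-\rho}\left(\frac{\log(Tpn)}N\right)^{1/4}.$$
We assume instead only that $A$ is *nonexpansive*, meaning $\|A\|_\infty\le1$. Its entries may have either sign.

**Question:** *Which nonexpansive systems can be learned from logarithmically many samples?*

To make this precise, let $N_A(\epsilon)$ be the least $N$ for which some estimator, given $\{(u_t,y_t)\}_{t=0}^N$, estimates $CB$ to within $\epsilon$ in $\|\cdot\|_{2,\infty}$ with probability at least $2/3$, for every admissible $(B,C,D)$. This estimator may know $A$, $C$ and the noise distributions. Our upper bounds use none of this knowledge.

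## 4 Main Results

For a node $i$, let $O_{i,\ell}\in\mathbb R^{\ell\times n}$ have rows $e_i^\top A^k$, indexed by $k=0,\dots,\ell-1$.

**Definition.** The *delay length* $L=L(A)$ is the largest $\ell$ for which there are a node $i$ and a matrix $Z\in\mathbb R^{n\times\ell}$ with
$$O_{i,\ell}Z=I,\qquad\|Z\|_\infty\le2.\tag{1}$$

In words, bounded input weights can prescribe the first $\ell$ responses of node $i$ independently, as they can at the end of a shift register. Condition (1) is a linear feasibility problem, and it holds for all $1\le\ell\le L$.

Our estimator uses the filter
$$q(z)=\sum_{l\ge0}q_lz^l=\prod_{d\ge1}\left(\frac{1-z^{2Td}}{1-(1-\alpha_d)z^{2Td}}\right)^2,\qquad\alpha_d=\frac1{d\log_2^2(2d)}.$$
It has a notch at every root of unity, and the notches narrow quickly enough to keep its gain bounded. Only finitely many factors affect a finite trajectory. Compute
$$\tilde y_t=\sum_{l=0}^tq_ly_{t-l},\qquad\widetilde G_k=\frac1{N\sigma_u^2}\sum_{t=0}^{N-1}\tilde y_{t+k}u_t^\top,$$
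and obtain $\widehat G_k$ by Euclidean projection of each row of $\widetilde G_k$ onto the unit $\ell_1$-ball.

For $0<\gamma<1$, call $A$ *$\gamma$-lazy* if $\|A-\gamma I\|_\infty\le1-\gamma$. This class contains every nonexpansive matrix with diagonal entries at least $\gamma$. It also contains every matrix with $\|A\|_\infty\le1-2\gamma$.

**Theorem 1.** *Let $A$ be nonexpansive, let $(B,C,D)$ be admissible, and let $0<\eta<1$. Put*
$$V=T^2L^3\log_2^4(2L),\qquad\lambda=\log(2Tmp/\eta).$$
*With probability at least $1-\eta$, for all $k<T$,*
$$\|\widehat G_k-G_k\|_{2,\infty}\lesssim\sqrt{\frac\sigma{\sigma_u}}\left(\frac{V\lambda}N\right)^{1/4},\tag{2}$$
*and, if $N\ge V\lambda$,*
$$\|\widetilde G_k-G_k\|_{\max}\lesssim\frac\sigma{\sigma_u}\left(\frac{V\lambda}N\right)^{1/2}.\tag{3}$$
*If $A$ is $\gamma$-lazy, the same statements hold with $V=T^2/\gamma$.*

The dependence on $L$ cannot be avoided for any $A$.

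**Theorem 2.** *There are universal constants $c,p_0>0$ with the following property. Let $p\ge p_0$ and $p^{-c}\le\epsilon\le1/6$. For every nonexpansive $A$ and all noise distributions, including $w_t=v_t=0$,*
$$N_A(\epsilon)\gtrsim\frac\ell{\log(2\ell)}\cdot\frac{\log p}{\epsilon^2},\qquad\text{where }\ell=\min\{L,\lfloor p^c\rfloor\}.$$

Together, these theorems answer the question.

**Corollary 1.** *Fix $\epsilon\le1/6$ and $\sigma_u,\sigma_w,\sigma_v$. Let $\mathcal A$ be any family of nonexpansive matrices, of arbitrary sizes. Then $N_A(\epsilon)/\log(2mp)$ is bounded over all $A\in\mathcal A$ and all $m,p$ if and only if $\sup_{A\in\mathcal A}L(A)<\infty$.*

For lazy systems, the estimator is optimal up to a constant.

**Theorem 3.** *There are universal constants $c,p_0>0$ with the following property. Let $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $\sigma_u,\sigma_v\le\sigma_w$. Suppose that $p\ge\max\{p_0,m\}$, $p^{-c}\le\epsilon\le1/6$, $p^{-c}\le\gamma\le1/4$ and $n\ge1/\gamma$. Then*
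$$\sup_{A\ \gamma\text{-lazy}}N_A(\epsilon)\ \asymp\sup_{\|A\|_\infty\le1-2\gamma}N_A(\epsilon)\ \asymp\ \frac{\sigma_w^2}{\sigma_u^2}\cdot\frac{\log p}{\gamma\epsilon^4}.$$

**Sample complexity:** Theorem 1 involves the state dimension only through $L$, and requires no mixing, observability or controllability. By Theorem 3, self-loops of weight $\gamma$ are as useful for learning as a stability margin of order $\gamma$.

**Estimation error:** The rate in (2) is that of [1], and it bounds the Frobenius error of all $T$ blocks after multiplication by $\sqrt{mT}$. Unlike [1], we cannot approximate the remaining blocks by zero, since they need not be small. For a fixed number of blocks, our method also covers the stable systems of [1], with sample size proportional to $(1-\rho)^{-1}$ instead of $(1-\rho)^{-4}$ (Remark 1).

**Role of the noise:** The bound in [1] has a term that does not improve with the signal-to-noise ratio. Theorem 2 shows that every estimator has such a floor, and that it grows with the delay length. The unknown later Markov parameters act as noise for the earlier ones.

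## 5 Examples

**Proposition 1.** *Let $A$ be nonexpansive.*

1. *We have $L\le n$, with equality for the cyclic shift.*
2. *If $\|A^k\|_\infty\le C_{\rm sys}\rho^k$ for all $k$, then $L\le1+\log(2C_{\rm sys})/(1-\rho)$.*
3. *If $A$ is $\gamma$-lazy, then $L\le1+1/\gamma$.*
4. *If $A$ is symmetric, then $L\le3+\frac12\log_2n$.*
5. *For each $\ell$, some symmetric nonexpansive matrix of size at most $(4\ell)^\ell$ has $L\ge\ell$.*

For fixed $T$, accuracy and noise levels, we obtain the following.

| Nonexpansive state matrix | Margin assumed | Samples |
|---|---|---|
| Absolute row sums at most $\rho<1$ | yes | $\mathcal O(\log(mp)/(1-\rho))$ |
| Diagonal entries at least $\gamma$ | no | $\mathcal O(\log(mp)/\gamma)$ |
| Symmetric | no | $\tilde{\mathcal O}(\log^3n)\log(mp)$ |
| Arbitrary | no | $\tilde{\mathcal O}(n^3)\log(mp)$ |
| Cyclic shift, $2\le n\le p^c$ | no | $\Omega(n\log p/\log n)$ |

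The second row covers the standard consensus iteration on every weighted directed graph, provided that the step size times the maximum degree is at most $1/2$. By part 5 and Corollary 1, the dependence on $n$ in the third row cannot be removed altogether.

## 6 Conclusions and Future Directions

For nonexpansive systems driven by white inputs, logarithmic sample complexity is equivalent to the absence of long delay lines. Stability, self-loops and symmetry each limit their length.

Our general bounds contain different powers of $L$, namely one and three, and we have not determined the best exponent. We also leave open the case of general power-bounded matrices. These can resonate away from the roots of unity, where our argument does not apply.

# Appendix

## A Proof of the Main Results

Throughout the appendix, we truncate $q$ to a finite product that contains the first $L$ factors and every factor that affects the estimator. Thus $q$ is rational, has no poles in the closed unit disc, and equals $1+\mathcal O(z^{2T})$. For a row-valued power series $H$, put $\|H\|_{\mathcal H_2}^2=\sum_k\|H_k\|_2^2$ and $\|H\|_{\mathcal H_\infty}=\sup_{|z|<1}\|H(z)\|_2$.

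The upper bounds follow from one deterministic statement, proved in Appendix B.2.

**Proposition 2 (Filtered resolvent).** *Let $A$ and $V$ be as in either case of Theorem 1. Let $\|\Gamma\|_{2,\infty}\le1$, and let $f_i$ be any row of $f(z)=(I-zA)^{-1}\Gamma$. Then*
$$\|q\|_{\mathcal H_\infty}\lesssim1,\qquad\|qf_i\|_{\mathcal H_2}^2\lesssim V,\qquad\|qf_i\|_{\mathcal H_\infty}\lesssim V.$$

*Proof of Theorem 1.* We use the Hanson–Wright inequality [15]. If $\xi$ has independent centered sub-Gaussian coordinates with parameter one, and $X$ is a square matrix, then with probability at least $1-2e^{-\lambda}$,
$$|\xi^\top X\xi-\mathbb E\,\xi^\top X\xi|\lesssim\|X\|_F\sqrt\lambda+\|X\|_2\lambda.$$

Let $\xi_t=(u_t/\sigma_u,w_t/\sigma_w,v_t/\sigma_v)$, omitting any noise that vanishes, and let $\xi$ stack these vectors. Coordinate $i$ of $\tilde y_t$ equals $\sum_{l\le t}H_l\xi_{t-l}$, where
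$$H(z)=q(z)\Big[\sigma_u\big(D_{i:}+zC_{i:}(I-zA)^{-1}B\big),\ \ \sigma_wzC_{i:}(I-zA)^{-1},\ \ \sigma_ve_i^\top\Big].$$
Apply Proposition 2 with $\Gamma=B$ and $\Gamma=I$. Since $\|C_{i:}\|_1\le1$ and $V\ge1$, we get $\|H\|_{\mathcal H_2}\lesssim\sigma\sqrt V$ and $\|H\|_{\mathcal H_\infty}\lesssim\sigma V$.

For $k<T$ we have $\mathbb E\widetilde G_k=\sum_{l\le k}q_lG_{k-l}=G_k$. Moreover,
$$(\widetilde G_k)_{ij}=\frac{\xi^\top\Pi^\top W\xi}{N\sigma_u},$$
where $W$ consists of $N$ rows of the block Toeplitz matrix of $H$, and $\Pi$ selects $N$ distinct coordinates. Hence
$$\|\Pi^\top W\|_F\le\sqrt N\|H\|_{\mathcal H_2},\qquad\|\Pi^\top W\|_2\le\|H\|_{\mathcal H_\infty}.$$
A union bound over $(i,j,k)$ gives, with probability at least $1-\eta$,
$$\max_{k<T}\|\widetilde G_k-G_k\|_{\max}\lesssim\frac\sigma{\sigma_u}\left(\sqrt{\frac{V\lambda}N}+\frac{V\lambda}N\right).$$
This proves (3).

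Let $g,\tilde g,\hat g$ be corresponding rows of $G_k,\widetilde G_k,\widehat G_k$. Since $\|g\|_1\le1$, the optimality condition for the projection yields
$$\|\hat g-g\|_2^2\le\langle\tilde g-g,\hat g-g\rangle\le2\|\tilde g-g\|_{\max}.$$
This proves (2) when $N\ge V\lambda$. Otherwise (2) follows from $\|\hat g-g\|_2\le2$. $\square$

**Remark 1.** Suppose only that $\|A^k\|_\infty\le C_{\rm sys}\rho^k$, and put $V=1/(1-\rho)$. Summing geometric series gives $\|qf_i\|_{\mathcal H_2}\lesssim C_{\rm sys}\sqrt V$ and $\|qf_i\|_{\mathcal H_\infty}\lesssim C_{\rm sys}V$. If we project onto the $\ell_1$-ball of radius $C_{\rm sys}$, the same proof gives (2) and (3) multiplied by $C_{\rm sys}$.

For the lower bounds, put
$$s=\lfloor1/(32\epsilon^2)\rfloor\ge1,\qquad P=\lfloor\sqrt p\rfloor.$$
We arrange inputs in disjoint groups of size $P$, and write $e_{g,j}$ for the coordinate row vector of input $j$ in group $g$. Reserve $s$ *signal groups*. For $J\in\{1,\dots,P\}^s$, define
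$$b(J)=\frac1{2s}\sum_{g=1}^se_{g,J_g}.$$
The next two lemmas are proved in Appendix B.3. The second lets an unknown $D$ play the part of measurement noise.

**Lemma 1 (Decoding).** *Let $J$ be uniform. Suppose that a possibly randomized estimator based on data $\mathcal D$ is within $\epsilon$ of $b(J)$ in $\ell_2$ with probability at least $2/3$. Then $\mathbb I(J;\mathcal D)\ge s(\frac12\log P-\log2)$.*

**Lemma 2 (Masking).** *Let $r,M$ be positive integers with $M\le r\log_3(P/2)$, and let $U=(u_t)_{0\le t<M}$ be standard Gaussian. There is a random row $D$, independent of $U$ and supported on $r$ prescribed groups, with $\|D\|_1\le1$ and $\|D\|_2^2\le1/r$, such that $\zeta=(Du_t)_{t<M}$ has a density given $U$ and*
$$h(\zeta\mid U)\ge\frac M2\log\frac{2\pi}{36r}-r\log2.$$

*Proof of Theorem 2.* We may rescale so that $\sigma_u=1$. We may also take $m=1$, by padding $C$ and $D$ with zero rows. Let $N=N_A(\epsilon)$, $M=N+\ell$ and $r=\ell s$. We take $c\le1/8$, and $p_0$ large in terms of $c$. We claim that
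$$M\ge c_1\frac{r\log p}{\log(2\ell)},\tag{4}$$
with a universal $c_1>0$ that does not depend on $c$.

The claim suffices. Indeed, $\log(2\ell)\le2c\log p$ for large $p$, so choosing $c\le c_1/4$ gives $M\ge2\ell$. Then $N\ge M/2$, and $s\asymp\epsilon^{-2}$ gives the theorem.

If $M>r\log_3(P/2)$, then (4) is immediate. Assume otherwise. We proceed in three steps.

*Step 1: One trajectory that contains $\ell$ problems.* Since $s+r\le2p^{3c}\le\sqrt p$, there is room for $r$ *masking groups* disjoint from the signal groups. Draw $D$ on them by Lemma 2. Independently, draw $J=(J^0,\dots,J^{\ell-1})$ with independent uniform components. With $i$ and $Z$ as in (1), put
$$B^{(k)}=\sum_{l=k}^{\ell-1}Z_{:l}\,b(J^l),\qquad C^{(k)}=e_i^\top A^k\qquad(0\le k<\ell).$$
Each triple $(B^{(k)},C^{(k)},D)$ is admissible. By (1),
$$C^{(k)}B^{(k)}=b(J^k),\qquad e_i^\top A^\tau B^{(k)}=0\quad(\tau<k).\tag{5}$$
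Let $Y=(Y_t)_{t<M}$ be the noiseless output of $(A,B^{(0)},C^{(0)},D)$ under the inputs $U$.

*Step 2: The trajectory must carry much information.* Given $J^0,\dots,J^{k-1}$ and $U$, subtract from $Y$ the contributions of the terms $l<k$ of $B^{(0)}$. By (5), what remains at time $t+k$, for $0\le t\le N$, is
$$Du_{t+k}+\sum_{\tau<t}C^{(k)}A^\tau B^{(k)}u_{t-1-\tau}.$$
Define a new input at time $t$ by taking its masking coordinates from $u_{t+k}$ and its other coordinates from $u_t$. These inputs are again independent standard Gaussians. The displayed sequence is exactly the noiseless response of $(A,B^{(k)},C^{(k)},D)$ to them.

Since $A$ and $C^{(k)}$ are known, we can simulate the noise contribution and add it. The estimator that attains $N_A(\epsilon)$ then estimates $b(J^k)$. By the chain rule, independence and Lemma 1,
$$\mathbb I(J;Y\mid U)=\sum_{k<\ell}\mathbb I(J^k;Y,U,J^0,\dots,J^{k-1})\ge r\left(\tfrac12\log P-\log2\right).\tag{6}$$

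*Step 3: Each sample carries little information.* Write $Y=\zeta+\frac1s\sum_{g=1}^sY^g$, where $Y^g$ is the noiseless response at node $i$ with input matrix $\frac12\sum_lZ_{:l}e_{g,J^l_g}$. This matrix has $\|\cdot\|_\infty\le1$. Given $(J,D)$, the vectors $\zeta,Y^1,\dots,Y^s$ are centered and independent, because they use disjoint inputs.

We claim that some deterministic matrix $Q$ with $\det Q=1$ satisfies $\mathbb E(QY)_t^2\lesssim\ell^4/s$ for all $t$.

- If $\ell=L$, let $Q$ be the lower triangular Toeplitz matrix of $q$, with $T=2$. By Proposition 2, $\mathbb E(QY^g)_t^2\lesssim L^3\log_2^4(2L)\lesssim\ell^4$ and $\mathbb E(Q\zeta)_t^2\lesssim1/r$.
- If $\ell<L$, let $Q=I$. Now $\ell=\lfloor p^c\rfloor$, so $\mathbb E(Y^g_t)^2\le M\le r\log p\le p^{4c}\le16\ell^4$. Also $\mathbb E\zeta_t^2\le1/r$.

The Gaussian maximum-entropy bound, applied to $QY$, gives $h(Y\mid U)\le\frac M2\log(c_2\ell^4/s)$. Moreover, $h(Y\mid U,J)=h(\zeta\mid U)$. Lemma 2 therefore yields
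$$\mathbb I(J;Y\mid U)\le\frac M2\log(c_3\ell^5)+r\log2,\tag{7}$$
with universal constants $c_2,c_3$. Comparing (6) and (7) proves (4). $\square$

*Proof of Corollary 1.* If $L$ is bounded on $\mathcal A$, apply Theorem 1 with $T=2$ and $\eta=1/3$. Conversely, for each $A$, Theorem 2 with $m=1$ and $p$ large gives $N_A(\epsilon)/\log(2p)\gtrsim L/\log(2L)$. $\square$

*Proof of Theorem 3.* Theorem 1 gives the upper bound for the first supremum, which dominates the second. It remains to bound the second from below, and we may again take $m=1$.

Put $\rho=1-2\gamma$. Let $A_{j,j+1}=\rho$, with all other entries zero. Take $C=e_1^\top$, $D=0$ and $B=e_1b(J)$, with $J$ uniform. Revealing $v_t$ can only help the estimator, and for $t\ge1$,
$$y_t-v_t=b(J)u_{t-1}+\omega_t,\qquad\omega_t=\sum_{k<\min\{t,n\}}\rho^k(w_{t-1-k})_{k+1}.$$
Different $\omega_t$ involve different noise variables, so they are independent Gaussians. Since $\rho^{2/\gamma}\ge2^{-8}$ and $n\ge1/\gamma$, we have $\operatorname{Var}\omega_t\gtrsim\sigma_w^2\min\{t,1/\gamma\}$.

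Mutual information is at most the average Kullback–Leibler divergence from any fixed law. Taking the law with $B=0$ and using Lemma 1, we get
$$s\log p\lesssim\sum_{t=1}^N\frac{\sigma_u^2/(4s)}{2\operatorname{Var}\omega_t}\lesssim\frac{\sigma_u^2}{s\sigma_w^2}\left(\gamma N+\log\frac1\gamma\right).$$
We have $\log(1/\gamma)\le c\log p$ and $\sigma_u\le\sigma_w$. For small $c$, the last term can therefore be absorbed into the left side. This leaves $\gamma N\gtrsim s^2(\sigma_w/\sigma_u)^2\log p$. $\square$

## B Proof of the Auxiliary Results

We will use the following criterion twice. For nonexpansive $A$,
$$\|Z\|_\infty\le1\ \text{ and }\ \min_k(O_{i,\ell}Z)_{kk}\ge\tfrac34\quad\Longrightarrow\quad L\ge\ell.\tag{8}$$
Indeed, $X=O_{i,\ell}Z$ has $\|X\|_\infty\le1$, so row $k$ of $I-X$ has $\ell_1$-norm at most $2(1-X_{kk})\le1/2$. Thus $\|X^{-1}\|_\infty\le2$, and $ZX^{-1}$ satisfies (1).

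### B.1 Proof of Proposition 1

Let $i$ and $Z$ satisfy (1) with $\ell=L$. In parts 3 and 4 we may assume that $L\ge2$.

*Part 1.* The matrix $O_{i,L}$ has rank $L$, so $L\le n$. For the cyclic shift, $O_{i,n}$ is a permutation matrix.

*Part 2.* We have $1=\|e_i^\top A^{L-1}Z\|_1\le2C_{\rm sys}\rho^{L-1}$, and $\log(1/\rho)\ge1-\rho$.

*Part 3.* Write $A=\gamma I+(1-\gamma)A'$ with $\|A'\|_\infty\le1$, and let $X\sim\mathrm{Bin}(k+1,\gamma)$. The binomial theorem gives
$$A^{k+1}=\mathbb E\big[(A')^{k+1-X}\big],\qquad A^k=\mathbb E\Big[\frac X{\mathbb EX}(A')^{k+1-X}\Big].$$
Therefore
$$\|A^k(I-A)\|_\infty\le\frac{\sqrt{\operatorname{Var}X}}{\mathbb EX}\le\frac1{\sqrt{\gamma(k+1)}}.\tag{9}$$
It follows that $2=\|e_i^\top A^{L-2}(I-A)Z\|_1\le2/\sqrt{\gamma(L-1)}$.

*Part 4.* Let $\phi$ be the Chebyshev polynomial of degree $L-1$. It is bounded by one on $[-1,1]$, which contains the spectrum of $A$. Hence $\|e_i^\top\phi(A)\|_1\le\sqrt n$. By (1), $e_i^\top\phi(A)Z$ is the coefficient vector of $\phi$, whose last entry is $2^{L-2}$. Thus $2^{L-2}\le2\sqrt n$.

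*Part 5.* Take the complete $4\ell$-ary tree of depth $\ell-1$. Let $A$ be its adjacency matrix divided by $4\ell+1$, let $i$ be the root, and let $Z_{:k}$ be the indicator of level $k$. Then $(O_{i,\ell}Z)_{kk}=(4\ell/(4\ell+1))^k\ge3/4$, and (8) applies. $\square$

### B.2 Proof of Proposition 2

We first turn the absence of a delay line into an overlap between the powers of $A$. We then show that overlapping terms partially cancel, except near roots of unity.

**Lemma 3 (Overlap).** *For each node $i$, there is a probability vector $\pi^i$ on $\{0,\dots,L\}$ such that*
$$\sum_j\max_k\pi^i_k|(A^k)_{ij}|\le\tfrac34.$$

*Proof.* Consider the bilinear function $\sum_k\pi_k(O_{i,L+1}Z)_{kk}$, where $\pi$ is a probability vector and $\|Z\|_\infty\le1$. By (8), its max–min value is at most $3/4$. For fixed $\pi$, its maximum over $Z$ is $\sum_j\max_k\pi_k|(A^k)_{ij}|$. The minimax theorem completes the proof. $\square$

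On the unit circle, equipped with normalized arc length, define
$$\Delta(z)=\min_{1\le d\le L}|1-z^{2d}|,\qquad E_\delta=\{z:\Delta(z)\ge\delta\}.$$

**Lemma 4 (No resonance away from roots of unity).** *For $0<\delta\le2$ and every $i$,*
$$\sup_{E_\delta}\|f_i\|_2\le\frac{64L}{\delta^2},\qquad\int_{E_\delta}\|f_i\|_2^2\lesssim\frac L{\delta^2}.$$

*Proof.* Define the matrix polynomial $K$ by
$$K_{ij}(z)=\sum_{k=0}^L\pi^i_k(A^k)_{ij}z^k.$$
Put $\beta=\delta^2/16$. For $z=e^{\mathrm i\theta}\in E_\delta$ and $1\le d\le L$,
$$|\cos d\theta|\le1-\tfrac12\sin^2d\theta=1-\tfrac18|1-z^{2d}|^2\le1-2\beta.$$
Fix $i,j$, and write $a_k=\pi^i_k(A^k)_{ij}$, $\Sigma=\sum_k|a_k|$ and $\mu=\max_k|a_k|$. Since $\sum_ka_k^2\le\Sigma\mu$,
$$|K_{ij}(z)|^2=\sum_{k,l}a_ka_l\cos((k-l)\theta)\le\Sigma^2-2\beta\Big(\Sigma^2-\sum_ka_k^2\Big)\le\big(\Sigma-\beta(\Sigma-\mu)\big)^2.$$
Thus $|K_{ij}(z)|\le\bar K_{ij}:=(1-\beta)\Sigma+\beta\mu$ on $E_\delta$. The matrix $\bar K$ does not depend on $z$. Nonexpansiveness and Lemma 3 give
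$$\|\bar K\|_\infty\le(1-\beta)+\tfrac34\beta=1-\delta^2/64.\tag{10}$$
Any solution of $x=zAx$ also solves $x=K(z)x$. So $I-zA$ is invertible on the compact set $E_\delta$, and $f$ is bounded there.

For each $k$, we have $f=\sum_{l<k}z^lA^l\Gamma+z^kA^kf$. Averaging row $i$ of these identities with weights $\pi^i_k$ gives
$$f=R+Kf.$$
Here $R$ is a polynomial of degree less than $L$, whose rows have Euclidean norm at most $L$ on the circle. Together with (10), this proves the first bound.

For the second, put $\nu=\lceil64/\delta^2\rceil$. The difference
$$f-K^\nu f=\sum_{l<\nu}K^lR$$
is a polynomial of degree less than $\nu L$. Every Taylor coefficient of every row of $f$ has Euclidean norm at most one. Multiplication by $K$ preserves this property, because $\sum_{k,j}\pi^i_k|(A^k)_{ij}|\le1$. Each row of $f-K^\nu f$ therefore has $\mathcal H_2$-norm at most $2\sqrt{\nu L}$.

Let $\mathcal E=\max_i\|f_i\|_{L^2(E_\delta)}$. On $E_\delta$ we have $|K^\nu|\le\bar K^\nu$ entrywise. Minkowski's inequality and (10) give
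$$\mathcal E\le2\sqrt{\nu L}+\|\bar K^\nu\|_\infty\,\mathcal E\le2\sqrt{\nu L}+\mathcal E/2.$$
Hence $\mathcal E^2\le16\nu L\lesssim L/\delta^2$. $\square$

*Proof of Proposition 2.* For $|x|=1$ and $0<\alpha\le1$,
$$|1-(1-\alpha)x|^2=\alpha^2+(1-\alpha)|1-x|^2\ge\max\big\{\alpha^2,\ (1-\alpha/2)^2|1-x|^2\big\}.$$
Consequently,
$$\left|\frac{1-x}{1-(1-\alpha)x}\right|\le\min\left\{e^\alpha,\ \frac{|1-x|}\alpha\right\}.$$
The sequence $\alpha_d$ is decreasing and summable, $\alpha_1=1$, and $|1-z^{2Td}|\le T|1-z^{2d}|$. With $\delta_0=\alpha_L/T$, it follows that on the circle
$$|q(z)|\lesssim\min\big\{1,\ (\Delta(z)/\delta_0)^2,\ |1-z^{2T}|^2\big\}.\tag{11}$$
In particular, $\|q\|_{\mathcal H_\infty}\lesssim1$.

*The general case.* Here $V=L/\delta_0^2$. Lemma 4 with $\delta=\Delta(z)$, together with (11), gives $\|q(z)f_i(z)\|_2\lesssim V$ at all but finitely many points of the circle. The function $qf_i$ is rational and analytic in the open disc. It therefore has no poles in the closed disc, and $\|qf_i\|_{\mathcal H_\infty}\lesssim V$ by the maximum principle.

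Up to finitely many points, the circle is the union of $E_{\delta_0}$ and the sets $\{2^{-j}\delta_0\le\Delta<2^{1-j}\delta_0\}$, $j\ge1$. Parseval's identity, (11) and Lemma 4 give
$$\|qf_i\|_{\mathcal H_2}^2\lesssim\sum_{j\ge0}16^{-j}\,\frac{4^jL}{\delta_0^2}\lesssim V.$$

*The lazy case.* Here $V=T^2/\gamma$. For $|z|=1$ with $z\ne1$, a Neumann series and the identity $|1-\gamma z|^2=(1-\gamma)^2+\gamma|1-z|^2$ give
$$\|(I-zA)^{-1}\|_\infty\le\frac1{|1-\gamma z|-(1-\gamma)}\le\frac2{\gamma|1-z|^2}.$$
Since $|q(z)|\lesssim T^2|1-z|^2$ by (11), the $\mathcal H_\infty$ bound follows as before.

For the $\mathcal H_2$ bound, (11) shows that it suffices to treat $(1-z^{2T})^2f_i$. All its coefficients have norm at most $4$. The coefficient of $z^{4T+k}$ is $e_i^\top A^k(I-A^{2T})^2\Gamma$. By (9) and telescoping, its norm is at most
$$\big\|A^{\lfloor k/2\rfloor}(I-A^{2T})\big\|_\infty^2\le\frac{8T^2}{\gamma(k+1)}.$$
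The squared norms thus sum to at most $64T+\sum_{k\ge0}\min\{4,8V/(k+1)\}^2\lesssim V$. $\square$

### B.3 Proof of Lemmas 1 and 2

*Proof of Lemma 1.* In each signal group $g$, let $\hat J_g$ index a largest entry of the estimate. A group with $\hat J_g\ne J_g$ contributes at least $1/(8s^2)$ to the squared error. When the estimator succeeds, at most $8s^2\epsilon^2\le s/4$ groups are therefore decoded wrongly. Hence $\sum_g\mathbb P(\hat J_g=J_g)\ge s/2$. By data processing, the independence of the $J_g$, and Fano's inequality,
$$\mathbb I(J;\mathcal D)\ge\sum_g\mathbb I(J_g;\hat J_g)\ge\sum_g\big(\mathbb P(\hat J_g=J_g)\log P-\log2\big).\qquad\square$$

*Proof of Lemma 2.* Number the prescribed groups $1,\dots,r$. Let the indices $\iota(g,j)$ be independent and uniform on $\{1,\dots,P\}$, and put
$$D=\frac1r\sum_{g=1}^r\sum_{j\ge1}3^{-j}e_{g,\iota(g,j)}.$$
Each group has $\ell_1$-mass $1/(2r)$, which gives both norm bounds.

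Let $D'$ be an independent copy, and let $\tau_g$ be the first $j$ at which the two index sequences differ in group $g$. At the coordinate $(g,\iota(g,\tau_g))$, the difference $D-D'$ is at least
$$\frac1r\Big(3^{-\tau_g}-\sum_{j>\tau_g}3^{-j}\Big)=\frac{3^{-\tau_g}}{2r}.$$
The AM–GM inequality then gives $\|D-D'\|_2^2\ge(4r)^{-1}\prod_g9^{-\tau_g/r}$.

The $\tau_g$ are independent, and $\mathbb P(\tau_g=j)\le P^{1-j}$. Since $3^{M/r}\le P/2$, we have $\mathbb E\,3^{M\tau_g/r}\le2\cdot3^{M/r}$. Therefore
$$\mathbb E\|D-D'\|_2^{-M}\le2^r(36r)^{M/2}.$$

Let $\varphi_U$ be the characteristic function of $\zeta$ given $U$. Averaging over the Gaussian inputs,
$$\mathbb E\int_{\mathbb R^M}|\varphi_U(\theta)|^2\,d\theta=\mathbb E\int_{\mathbb R^M}e^{-\|\theta\|_2^2\|D-D'\|_2^2/2}\,d\theta=(2\pi)^{M/2}\,\mathbb E\|D-D'\|_2^{-M}.$$
By Plancherel's theorem, for almost every $U$ the vector $\zeta$ has a conditional density $\psi_U$, and
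$$\mathbb E\int\psi_U^2\le2^r\left(\frac{36r}{2\pi}\right)^{M/2}.$$
Two applications of Jensen's inequality give
$$h(\zeta\mid U)\ge-\mathbb E\log\int\psi_U^2\ge-\log\mathbb E\int\psi_U^2,$$
which completes the proof. $\square$
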